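# Resilient Consensus on Random Geometric Graphs under Mobile and Spreading Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the resilience of a randomly deployed wireless network. We place $n$ agents uniformly in the unit cube of dimension $m\ge2$ and link those within distance $\rho$. The radius may vary arbitrarily with $n$ below a constant $\rho_0(m)$. We prove that, with probability tending to one, the robustness of this graph equals its minimum degree $d_{\min}$. Moreover, the modified mean subsequence reduced (MSR) algorithm then withstands mobile Byzantine adversaries holding up to $F$ agents of each neighborhood whenever $d_{\min}\ge2F+1$. If this inequality fails, no deterministic protocol withstands even $F$ fixed Byzantine agents. As an application, we obtain resilient consensus on such networks of logarithmic degree when the faults spread along the links as a stochastic susceptible-infected-recovered (SIR) epidemic. This last result assumes a locally small initial infection, fast sampling, and explicit bounds on the reproduction number.

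## 1 Introduction

Sensors and robots usually communicate with the agents in their radio range. When some of them are compromised, the others can protect themselves by discarding extreme values before averaging. This is the principle of the MSR algorithms. Their guarantees rest on a graph property called robustness [3], which is coNP-complete to verify and can be far smaller than the connectivity [5].

The requirements become heavier when the adversaries move or spread. For the mobile and epidemic models of Wang, Ishii, Bonnet, and Défago [1], [2], the sufficient condition for a noncomplete graph with pruning number $F$ is essentially

$$d_{\min}>2F+\frac n2. \tag{1}$$

The simulations in [1], on random geometric graphs in a square, succeed far outside this range. In this paper, we find the exact condition for such graphs when the radius is below a constant. It is $d_{\min}\ge2F+1$.

*Related works:* Graph conditions for fixed adversaries were developed in [3], [4]. Zhang, Fata, and Sundaram [5] compared robustness with connectivity in several random graphs, but treated geometric graphs only in dimension one; see also the survey [6]. In the plane, Mitra and Sundaram [7] studied robustness relative to a set of source nodes. Locally bounded faults in grid radio networks were studied in [12].

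For random geometric graphs, Penrose [8] proved that, for fixed $k$, the graph becomes $k$-connected as soon as its minimum degree reaches $k$. First-order asymptotics for growing $k$ are in [9]. Robustness is more demanding. A set can obstruct it while having a very large boundary, since only the number of outside neighbors of each single vertex is limited.

We follow Penrose in treating large and small obstructions separately. The growth of large balls under a threshold below one half is familiar from threshold growth [11] and from bootstrap percolation on geometric graphs [10]. There, growth starts from a given or a random set, whereas we need it for one side of every partition. Our argument for this step resembles the coupling used for stochastic games in [14].

*Contributions:* There are three results. Each holds with probability tending to one, in the cube of any fixed dimension $m\ge2$, for radii below a constant that we do not make explicit.

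1. Robustness, vertex connectivity, and minimum degree are exactly equal, whether the minimum degree is bounded, logarithmic, or linear in $n$ (Theorem 6.1).
2. The condition $d_{\min}\ge2F+1$ is sufficient for the modified MSR algorithm against mobile, locally bounded Byzantine adversaries. It is necessary for every deterministic protocol (Theorem 6.2). Thus, neither mobility of the faults nor the use of a memoryless local rule reduces the tolerable $F$.
3. With pruning proportional to the degree, an average degree of $C\log n$ suffices under SIR contagion along the links, given a locally small initial infection and fast sampling (Theorem 6.3). This holds for a static transmission reduction $b$ with $bR_0<4$, and for a local form of the dynamic reduction of [1] with $R_0<16$. The infection is not assumed to stay homogeneous.

*Outline:* Section 2 gives the setting, and Section 3 reduces consensus to a threshold process. Sections 4 and 5 analyze this process at large and small scales. The main theorems follow in Section 6. Section 7 compares them with published simulations, and Section 8 concludes.

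## 2 Problem Formulation

### 2.1 Preliminaries on Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n\ge2$ vertices. Vertex $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We write $\mathcal N_i^+=\mathcal N_i\cup\{i\}$.

**Definition 2.1** (*Robustness* [3]). The graph is $r$-robust if, of any two disjoint nonempty vertex sets, at least one contains a vertex with $r$ or more neighbors outside that set. The largest such $r$ is denoted by $r(\mathcal G)$.

Let $\kappa(\mathcal G)$ be the vertex connectivity. Testing the two sides of a minimum vertex cut gives

$$r(\mathcal G)\le\kappa(\mathcal G)\le d_{\min}. \tag{2}$$

### 2.2 Model for the Adversaries

In each round $k$, a set $\mathcal A(k)\ne\mathcal V$ of agents is *faulty*, and the others are *regular*. A faulty agent holds an arbitrary value and may send different values to different neighbors. Agents are never told that they were faulty.

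We use the modified MSR algorithm of [1], [2], with pruning numbers $F_i\le d_i/2$ and a constant $\alpha\in(0,1)$.

**Algorithm 2.1.** Each agent $i\notin\mathcal A(k+1)$ obtains $x_i(k+1)$ as follows.

1. It sorts its stored value $x_i(k)$ together with the $d_i$ values received in round $k$.
2. It discards $F_i$ values at each end.
3. It takes a convex combination of the rest, with all weights at least $\alpha$.

An adversary is *admissible* if

$$|\mathcal N_i^+\cap\mathcal A(k)|\le F_i\qquad\text{for all }k\text{ and }i\notin\mathcal A(k+1).$$

Its movements are otherwise unrestricted. Agents that have just been cured and still carry corrupted values count as faulty.

**Definition 2.2** (*Resilient consensus*). Resilient consensus is reached if two conditions hold for all initial values. *Safety:* the values of regular agents stay within the range of the regular initial values. *Consensus:* the largest difference between values of regular agents tends to zero.

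### 2.3 Model for the Network

The graph $\mathcal G(n,\rho)$ has $n$ independent uniform points of $[0,1]^m$ as vertices, joined when their Euclidean distance is at most $\rho=\rho_n$. The dimension $m\ge2$ is fixed. We write *whp* for "with probability tending to one as $n\to\infty$."

In the proofs, we rescale so that the radius is one. The domain becomes $Q=[0,L]^m$ with $L=1/\rho$, and the density of points is $D=n\rho^m$. For a region $A$, let $|A|$ be its volume and $N(A)$ its number of vertices. Let $B(x,R)$ be the closed ball and put $B_x=B(x,1)\cap Q$. Finally, let

$$\omega_j=2^{-j}|B(0,1)|,\qquad j=0,\ldots,m.$$

This is the volume of $B_x$ for $x$ on a face of codimension $j$, away from the other faces.

We use three standard facts; see [9] for the first two.

- If $D\le c_0\log n$ with $c_0=1/(2\omega_0)$, then whp there is an isolated vertex.
- *Mecke formula.* For a Poisson process of intensity $D$, the expected number of $g$-tuples of distinct points having a property is $D^g$ times the integral, over all tuples, of the probability of that property when the tuple is added to the process.
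- *Poisson comparison.* On a region of volume $p|Q|$ with $p\le1/2$, the law of our vertices has a bounded density with respect to this Poisson process. Indeed, on configurations of $l$ points the density is $\Pr(\mathrm{Po}(n(1-p))=n-l)/\Pr(\mathrm{Po}(n)=n)$, which Stirling's formula bounds by an absolute constant.

## 3 Resilient Consensus through a Threshold Process

Given thresholds $\theta_i$, define the order-preserving map

$$\Phi(U)=\{i\in\mathcal V:\ |\mathcal N_i^+\setminus U|\le\theta_i\},\qquad U\subset\mathcal V.$$

A set $S$ is *closed* if $S\subset\Phi(S)$. Equivalently, each $i\in S$ has at most $\theta_i$ neighbors outside $S$.

**Definition 3.1.** The thresholds are *decisive* if, for any disjoint $U,U'\subset\mathcal V$, one of $\Phi^k(U)$ and $\Phi^k(U')$ is empty for some $k$.

The next lemma adapts the contraction argument of [2], [3].

**Lemma 3.1.** Suppose that the thresholds are decisive.

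(a) If $\theta_i=r-1$ for all $i$, then $\mathcal G$ is $r$-robust.

(b) If $\theta_i\ge2F_i$ for all $i$, then Algorithm 2.1 reaches resilient consensus against every admissible adversary.

(c) If $\theta_i\ge F_i$ for all $i$, the same holds against every admissible adversary for which $\mathcal A(k)$ is eventually empty.

*Proof:* A closed set is contained in all its iterates. Hence there cannot be two disjoint nonempty closed sets, which proves (a).

At most $F_i$ of the values sorted by agent $i$ come from faulty agents. The retained values therefore lie in the current range of regular values. This range never expands, so safety holds.

Let $[\underline x,\overline x]$ be the range in round $k$, with width $w>0$. Let $U_l$ consist of the regular agents in round $k+l$ whose values exceed $\overline x-\alpha^lw/2$. If agent $i$ sorts more than $F_i$ values at or below this level, it retains one of them. Its next value is then at most $\overline x-\alpha^{l+1}w/2$.

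Thus, for $i\in U_{l+1}$, the set $\mathcal N_i^+\setminus U_l$ contains at most $F_i$ regular and at most $F_i$ faulty agents. In case (b), this gives $U_{l+1}\subset\Phi(U_l)$. In case (c), it does so once the faults have ceased.

Define $U'_l$ symmetrically at the lower end. Since $U_0$ and $U_0'$ are disjoint, one of $U_l,U_l'$ is empty for some $l\le l_0$, where $l_0$ depends only on the graph and the thresholds. The width therefore contracts by the factor $1-\alpha^{l_0}/2$ every $l_0$ rounds. $\square$

## 4 The Threshold Process at Large Scales

We treat uniform and proportional thresholds together.

- **(U)** $\theta_i=d_{\min}-1$ and $D\ge c_0\log n$. Here we put $a'=1/3$.
- **(P)** $\theta_i=a(d_i+1)$ for a fixed $a\in(0,1/2)$, and $D\ge C_0\log n$ for a large constant $C_0$. Here we fix $a'\in(a,1/2)$.

Constants in this section depend only on $m$, $a$, and $a'$. The side $L$ is assumed to exceed a constant that is chosen last.

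### 4.1 Geometric Preparations

For a large constant $R$, let $\sigma=1/(4m)$ and $Q^\circ=[\sigma R,L-\sigma R]^m$. The balls of radius $R$ centered in $Q^\circ$ cover $Q$.

**Lemma 4.1.** There is $\gamma\in(0,1/3]$, depending only on $m$, such that the following holds for large $R$. Let $z\in Q^\circ$ and $x\in Q$ with $|x-z|=R$, and let $A$ be the part of $B_x$ in the interior of $B(z,R)$. Then $|A|\ge a'|B_x|$. If $x$ is farther than $\sqrt m$ from every corner of $Q$, then also $|A|\ge(1+2\gamma)\omega_m$.

*Proof:* Put $e=(z-x)/R$. Up to volume $O(1/R)$, the set $A-x$ coincides with

$$H=\{u:\ |u|\le1,\ x+u\in Q,\ e\cdot u>0\}.$$

Let $J$ be the set of coordinates in which $x$ is within distance one of the boundary. After reflections, $x_i\le1$ and $e_i\ge\sigma/2$ for $i\in J$, and $e_i\ge0$ for all $i$.

Take $u$ uniform in the unit ball and condition on $|u_1|,\ldots,|u_m|$. The signs are independent. Both events $x+u\in Q$ and $e\cdot u>0$ are increasing in the signs, so they are positively correlated by Harris's inequality. The second has conditional probability $1/2$. Hence $|H|\ge|B_x|/2$, which gives the first claim.

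For the second claim, we have $j=|J|\le m-1$. If $j=0$, then $|H|=\omega_1\ge2\omega_m$. Otherwise, consider the part of the unit ball where $u_i>0$ for all $i\in J$. It has volume $\omega_j$. Pair each of its points with the point obtained by negating the coordinates outside $J$. At least one point of each pair lies in $H$. Both do on the cone

$$|u_{J^c}|<\frac\sigma2\sum_{i\in J}u_i .$$

Thus $|H|\ge\omega_j/2+c\ge\omega_m+c$ for some $c=c(m)>0$. $\square$

Partition $Q$ into congruent cubic *cells* with side between $\varepsilon/2$ and $\varepsilon$, where $\varepsilon$ is a small constant. A cell is *typical* if its number of vertices is within a factor $1\pm\varepsilon$ of its mean. Each cell is atypical with probability at most $2e^{-cD}$. If a convex set $A\subset Q$ of diameter at most two meets only typical cells, then

$$N(A)=(|A|+O(\varepsilon))D, \tag{3}$$

where the implied constant depends only on $m$.

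There is a constant $M_0$ such that, for any constant $R'$, the following hold whp.

- **(E1)** All cells within distance $R'$ of the center or of a corner of $Q$ are typical.
- **(E2)** Every ball of radius $R'$ meets at most $M_0$ atypical cells.
- **(E3)** In case (P), all cells are typical.

Properties (E1) and (E3) follow from union bounds. For (E2), there are $O(n)$ ways to choose $M_0+1$ cells meeting a common such ball. By the Poisson comparison, they are all atypical with probability $O(e^{-c(M_0+1)D})$. This is $o(1/n)$ for a suitable $M_0$, which does not depend on $R'$.

Applying (3) to a vertex in a corner cell gives, whp,

$$d_{\min}\le(1+\gamma)\omega_mD\le\tfrac43\omega_mD. \tag{4}$$

Consequently, in both cases, $\theta_i\le a'\omega_0D$ for the vertices near the center of $Q$.

### 4.2 Formation of an Empty Ball

The main observation is that the iterates of two disjoint sets move away from each other, however finely the sets are mixed. We assume (E1)–(E3) with $R'$ large.

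**Lemma 4.2.** Let $z_0$ be within distance $3\sqrt m$ of the center of $Q$. For any disjoint $U,U'\subset\mathcal V$, all sufficiently late iterates of one of these two sets avoid $B(z_0,R)$.

*Proof:* Choose $\eta>0$ small in terms of $m$ and $a'$, and then $\varepsilon$ small with $2\sqrt m\,\varepsilon\le\eta$. Let $W,W'$ be any vertex sets, and let $x\in\Phi(W)$ and $y\in\Phi(W')$ lie in the typical central region. We claim that there are $x'\in W\cap B_x$ and $y'\in W'\cap B_y$ with

$$|x'-y'|\le\max\{|x-y|-\eta,\,0\}. \tag{5}$$

If $|x-y|\le2\eta$, then $N(B_x\cap B_y)=(\omega_0-O(\eta))D>2a'\omega_0D$. This exceeds $\theta_x+\theta_y$, so some vertex of $B_x\cap B_y$ belongs to both $W$ and $W'$.

Otherwise, let $X$ be the union of the cells meeting $W\cap B_x$, and let $Y$ be the union of those meeting $W'\cap B_y$. By (3), each has volume at least $(1-a')\omega_0-O(\varepsilon)$. Choose a vector $w$ of the cell lattice within distance $\sqrt m\,\varepsilon$ of

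$$\Big(1-\frac{2\eta}{|y-x|}\Big)(y-x).$$

Both $X+w$ and $Y$ lie in $B(y,1+3\eta)$. Since $a'<1/2$, this ball has volume less than $|X|+|Y|$. Hence $X+w$ and $Y$ share a cell. This yields $x',y'$ with $|x'-y'|\le|w|+\sqrt m\,\varepsilon\le|x-y|-\eta$, proving (5).

Now let $k=\lceil2R/\eta\rceil$. If both $\Phi^k(U)$ and $\Phi^k(U')$ met $B(z_0,R)$, then $k$ applications of (5) would produce a vertex of $U\cap U'$. All vertices involved lie within distance $R+k$ of $z_0$, so (E1) applies. Thus one of the two iterates avoids the ball.

The volume of the intersection of two balls is nonincreasing in the distance between their centers. By Lemma 4.1, (3), and (4), every vertex $i$ in $B(z_0,R)$ therefore has more than $\theta_i$ members of $\mathcal N_i^+$ in that ball. An iterate that avoids the ball is thus followed by another that does. $\square$

### 4.3 Propagation through the Domain

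**Proposition 4.1.** There are constants $K$ and $L_0$ such that the following hold whp for $L\ge L_0$. In case (P), the thresholds are decisive. In case (U), they are decisive unless there is a nonempty closed set of diameter at most $K$.

*Proof:* Place a cubic grid of *sites* on $Q^\circ$, including its corners, with spacing between two and three. Let $z_0$ be a site nearest to the center.

Suppose that the thresholds are not decisive. By Lemma 4.2, there is a set whose iterates are all nonempty and eventually avoid $B(z_0,R)$. These iterates are eventually periodic. Their union $S$ over one period is nonempty and closed, and it avoids $B(z_0,R)$.

Move the center of the ball continuously in $Q^\circ$. Suppose that the ball first touches $S$ at a vertex $x$, and that $B_x$ meets only typical cells. The interior of the ball contains no vertex of $S$. By Lemma 4.1, (3), and (4), the vertex $x$ then has more than $\theta_x$ neighbors outside $S$, except possibly in case (U) when $x$ is within $\sqrt m$ of a corner. This contradicts closedness. In case (P), the ball can therefore sweep all of $Q$, and $S$ is empty, a contradiction.

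In case (U), call a site *bad* if it is within $2R$ of a corner of $Q$ or of an atypical cell. The ball can move between adjacent good sites without touching $S$. By (E2), there is a constant $M$ such that every *window*, meaning a cube of $(2M+2)^m$ sites, contains at most $M$ bad sites. Here $M$ is chosen from $M_0$ and $R$, and $R'$ is chosen afterwards.

A *wall* is the set of sites of a window with one coordinate fixed. It is *clean* if it contains no bad site. In each direction, all but at most $M$ walls of a window are clean. Walls of different directions intersect, so the clean walls of a window have a connected union. If two windows differ by one step in some direction, they have overlapping clean walls in another direction.

Hence the union $\mathcal H$ of all clean walls is connected. It contains $z_0$ by (E1). It follows that $S$ avoids $B(z,R)$ for every $z\in\mathcal H$.

Assign each vertex to its nearest site, which is within distance $\sqrt m(\sigma R+3)\le R$. No vertex of $S$ is assigned to $\mathcal H$. The sites of adjacent vertices differ by at most one step in each coordinate.

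Suppose that the sites along a path in $S$ take $M+1$ values in some coordinate. Stop the path when this first happens. Its sites then fit in a window and meet $M+1$ parallel walls. One of these is clean, which is impossible.

Every connected component of $S$ thus has diameter at most $K=3M\sqrt m+2R$. Such a component is itself closed. $\square$

## 5 Sets of Bounded Diameter

It remains to show that no small set is more isolated than the most isolated single vertex. Since we want an exact equality, a comparison of exponential rates is not enough. We compare the two probabilities directly.

**Proposition 5.1.** Fix $K\ge1$. If $D\ge c_0\log n$ and $L$ exceeds a constant depending on $m$ and $K$, then whp every nonempty vertex set $S$ of diameter at most $K$ has a vertex with at least $d_{\min}$ neighbors outside $S$.

In this section, the constants $c,C>0$ may depend on $m$ and $K$. We calculate with the Poisson process. Each estimate concerns a region of volume at most $|Q|/2$, or is a sum of expectations concerning such regions. It therefore transfers to $\mathcal G(n,\rho)$ by the Poisson comparison.

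A set $S$ has *type* $j$ if it comes within distance one of the boundary in exactly $j$ coordinates. By symmetry, we may assume that its points satisfy $x_i\le K+1$ for $i\le j$ and $1<x_i<L-1$ for $i>j$. For such a point, $B_x$ contains

$$O_x=\{u\in B(x,1):\ u_i>x_i\text{ for }i\le j\},\qquad|O_x|=\omega_j.$$

These sets are translates of one convex set with nonempty interior. Integrating along lines parallel to $x-y$ gives, for bounded $|x-y|$,

$$|O_x\cup O_y|\ge\omega_j+c|x-y|. \tag{6}$$

### 5.1 Comparison with the Minimum Degree

**Lemma 5.1.** Let $0\le q\le\frac23\omega D$ be an integer, and let $0\le u\le\omega$ and $v\ge0$. If $|A_1|,|A_2|\ge\omega-v$ and $|A_1\cup A_2|\ge\omega+u$, then

$$\Pr\big(N(A_1)\le q,\ N(A_2)\le q\big)\le6\,e^{(v-u/30)D}\,\Pr(\mathrm{Po}(\omega D)\le q).$$

The two sets may coincide.

*Proof:* Add to both sets a region of volume $v$ disjoint from them. It is empty with probability $e^{-vD}$, independently, so it suffices to treat $v=0$. Shrink each set in turn to volume $\omega$, removing from the intersection first. The union either is unchanged or ends with volume $2\omega$. Hence $u'=|A_1\setminus A_2|=|A_2\setminus A_1|\ge u$.

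Given $N(A_1)=l\le q$, the variables $X=N(A_1\setminus A_2)$ and $Y=N(A_2\setminus A_1)$ are independent, with laws $\mathrm{Bin}(l,u'/\omega)$ and $\mathrm{Po}(u'D)$. By Markov's inequality, $N(A_2)=l-X+Y\le q$ has conditional probability at most

$$\mathbb E\,(5/4)^{q-l+X-Y}\le(5/4)^{q-l}\exp\Big(\frac{lu'}{4\omega}-\frac{u'D}5\Big)\le(5/4)^{q-l}e^{-uD/30}.$$

Also, $\Pr(N(A_1)=l)\le(2/3)^{q-l}\Pr(N(A_1)=q)$. Summing over $l$ proves the claim. $\square$

For $0\le j<m$, put

$$p_j(l)=\Pr(\mathrm{Po}(\omega_jD)\le l),\qquad\mu_j(l)=L^{m-j}D^{1-j}p_j(l).$$

From now on, $q$ is the largest integer $q\ge-1$ such that

$$q\le\tfrac43\omega_mD\qquad\text{and}\qquad\mu_j(q)\le\sqrt D\ \text{ for all }j<m. \tag{7}$$

Note that $\frac43\omega_m\le\frac23\omega_j$ for $j<m$, as Lemma 5.1 requires.

**Lemma 5.2.** Whp, $d_{\min}\le q+1$.

*Proof:* If $q+1>\frac43\omega_mD$, use (4). Otherwise, $\mu_j(q+1)>\sqrt D$ for some $j<m$.

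Take at least $cL^{m-j}$ patches of the form $[0,1/D]^j\times(\text{unit cube})$. Place them so that their $1$-neighborhoods are disjoint, avoid the other faces, and fill at most half of $Q$. Let $Z$ count the vertices of degree at most $q+1$ in one patch. There $|B_x|\le\omega_j+C/D$, so the Mecke formula gives

$$\mathbb EZ\ge cD^{1-j}p_j(q+1).$$

By (6) and Lemma 5.1, integrating over pairs in the patch,

$$\mathbb E[Z(Z-1)]\le6p_j(q+1)D^2\iint e^{-cD|x-y|}\,dx\,dy\le CD^{2-j-m}p_j(q+1).$$

This is $o(\mathbb EZ)$. Hence $\Pr(Z>0)\ge\mathbb EZ-\mathbb E[Z(Z-1)]\ge\mathbb EZ/2$ for large $n$. The patches are independent, so all of them fail with probability at most $\exp(-c\mu_j(q+1))\to0$. $\square$

### 5.2 Sets away from the Corners

**Lemma 5.3.** Whp, there is no set $S$ of type $j<m$, with at least two vertices and diameter at most $K$, in which every vertex has at most $q$ outside neighbors.

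*Proof:* We may assume $q\ge0$. To such a set we attach a *witness*. It consists of two to four distinct vertices of $S$, which determine one or two regions containing at most $q$ vertices each. We show that the expected number of witnesses tends to zero. Throughout, $x,y\in S$ are vertices at distance $s=\operatorname{diam}S$.

*Types $1\le j<m$.* Let $h$ be the largest of the first $j$ coordinates over all points of $S$. After permuting coordinates, $h=z_1$ for some $z\in S$. Put $t=\max\{h,s\}$, and let $\eta>0$ be a small constant.

Suppose first that $h<\eta s$. The sets $O_x\cap\{u_1>h\}$ and $O_y\cap\{u_1>h\}$ avoid $S$, so each contains at most $q$ vertices. Each has volume at least $\omega_j-Ch$. By (6), their union has volume at least $\omega_j+cs-2Ch$. For small $\eta$, Lemma 5.1 bounds the probability, for given positions of $x,y,z$, by

$$6e^{-ctD}p_j(q). \tag{8}$$

Suppose next that $h\ge\eta s$. We touch $S$ with a slightly curved surface. Let

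$$f(u)=u_1+\nu(u_m-z_m)^2,\qquad\nu=\frac h{(K+1)^2},$$

and let $w$ maximize $f$ over $S$. The region

$$A=\{u\in B(w,1):\ f(u)>f(w),\ u_i>w_i\text{ for }2\le i\le j\}$$

avoids $S$. It lies in $Q$, because $f(w)\ge h$ and $|u_m-z_m|\le K+1$ force $u_1>0$. Hence $N(A)\le q$.

Writing $\xi=u-w$, we have

$$f(u)-f(w)=\xi_1+\beta\xi_m+\nu\xi_m^2,\qquad|\beta|\le2.$$

Since $j<m$, the normal of the half-space $\xi_1+\beta\xi_m>0$ is orthogonal to the axes $2,\ldots,j$. This half-space therefore contributes exactly $\omega_j$ to $|A|$. The layer $-\nu\xi_m^2<\xi_1+\beta\xi_m\le0$ contributes at least $c\nu$ more. Thus $|A|\ge\omega_j+ct$. Lemma 5.1 with $A_1=A_2=A$ gives (8) again, now for given positions of $x,y,z,w$.

Consider the witnesses with $g\in\{2,3,4\}$ distinct points. Those with parameter at most $t$ form a set of measure at most $CL^{m-j}t^{j+m(g-1)}$. By the Mecke formula, (8), and (7), their expected number is at most

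$$Cp_j(q)L^{m-j}D^{g-j-m(g-1)}\le C\mu_j(q)D^{1-m}\le CD^{3/2-m}\to0. \tag{9}$$

*Type $0$.* The sets

$$A_1=B(x,1)\setminus B(y,s),\qquad A_2=B(y,1)\setminus B(x,s)$$

avoid $S$. Each has volume at least $\omega_0-Cs^m$, and their union has volume at least $\omega_0+cs-Cs^m$. Since $m\ge2$, there is a constant $s_0>0$ such that (8) holds with $t=s$ whenever $s\le s_0$. These witnesses are covered by (9).

For $s_0\le s\le K$, restrict $A_1$ and $A_2$ to the sides of the perpendicular bisector containing $x$ and $y$, respectively. They are now disjoint. The set $A_1$ contains the half-ball at $x$ facing away from $y$. It also contains the points whose displacement from $x$ has component in $(0,c)$ toward $y$ and lateral length in $(1/2,3/4)$, for a small constant $c$. Hence $|A_1|\ge\omega_1+c'$ for a constant $c'>0$, and likewise for $A_2$.

By independence and Lemma 5.1, both counts are at most $q$ with probability at most $36e^{-cD}p_1(q)^2$. By (7), $p_1(q)\le\sqrt D\,L^{1-m}$. The expected number of these witnesses is therefore at most

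$$CL^mD^2e^{-cD}p_1(q)^2\le CL^{2-m}D^3e^{-cD}\to0.\qquad\square$$

### 5.3 Sets at the Corners

**Lemma 5.4.** Whp, every set $S$ of type $m$, with at least two vertices and diameter at most $K$, has a vertex with at least $d_{\min}$ outside neighbors.

*Proof:* Consider the corner at the origin. Put $h(x)=x_1+\cdots+x_m$ and $A_x=\{u\in B_x:h(u)>h(x)\}$. We only need points with $h(x)\le m(K+1)$.

Let $\beta>0$ be the volume of one orthant of the $(m-1)$-dimensional unit ball. Differentiating $|B_x|$ at the origin, and using $|B_x\setminus A_x|\le h(x)^m$, shows that both $|A_x|$ and $|B_x|$ are

$$\omega_m+\beta h(x)+O(h(x)^2). \tag{10}$$

Moreover, for each $t_0>0$ there is $c(t_0)>0$ such that

$$|A_x|\ge\omega_m+c(t_0)\qquad\text{if }h(x)\ge t_0. \tag{11}$$

To see this, suppose that $x_1\ge t_0/m$. Besides $O_x$, the set $A_x$ contains the points $x+\xi$ with $|\xi|\le1$, $-\min\{t_0/m,1/4\}<\xi_1<0$, $\xi_2>1/4$, and all other $\xi_i>0$.

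Both $A_x$ and $B_x$ differ from $B_0$ by a set of volume $O(h(x))$. Hence $N(A_x)-N(B_0)$ and $N(B_x)-N(B_0)$ are differences of Poisson variables with means $O(h(x)D)$. If $h(x)\ge D^{-3/4}$, each is within $(h(x)D)^{3/4}$ of its mean, except with probability $C\exp(-cD^{1/8})$. Adding $x$ to the process changes these quantities by at most one. By the Mecke formula, whp their deviations are $o(h(x)D)$ uniformly over all such vertices $x$. Also, whp no vertex has $h(x)<D^{-3/4}$.

Let $v$ and $v'$ be the vertices with the smallest and second smallest values of $h$. Then $h(v)\to0$ in probability. For the Poisson process on the orthant, $(h(v)/h(v'))^m$ is uniform on $(0,1)$. Fix $\delta\in(0,1/4)$. With probability at least $1-4m\delta-o(1)$, we have $h(v)\le(1-4\delta)h(v')$. Choose $t_0$ so that the error in (10) is at most $\delta\beta h(x)$ when $h(x)\le t_0$.

Let $x$ maximize $h$ over $S$. Then $h(x)\ge h(v')$, and $A_x$ avoids $S$. If $h(x)\le t_0$, then

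$$N(A_x)-N(B_0)\ge(1-2\delta)\beta h(x)D\ge(1+2\delta)\beta h(v)D\ge N(B_v)-N(B_0).$$

If $h(x)>t_0$, the leftmost quantity is at least $c(t_0)D/2$ by (11), while the rightmost is $o(D)$. In both cases, $N(A_x)\ge N(B_v)>d_{\min}$. Since $\delta$ is arbitrary and there are $2^m$ corners, the lemma follows. $\square$

*Proof of Proposition 5.1:* The claim is immediate for a single vertex. For larger sets of type $j<m$, Lemmas 5.2 and 5.3 give a vertex with at least $q+1\ge d_{\min}$ outside neighbors. Lemma 5.4 covers type $m$. $\square$

## 6 Resiliency Results for Random Geometric Graphs

### 6.1 Protocol with a Common Pruning Number

**Theorem 6.1.** For every $m\ge2$ there is $\rho_0>0$ such that, for every sequence of radii $0<\rho_n\le\rho_0$, the graph $\mathcal G=\mathcal G(n,\rho_n)$ whp satisfies

$$r(\mathcal G)=\kappa(\mathcal G)=d_{\min}.$$

Moreover, whp the thresholds $\theta_i=d_{\min}-1$ are decisive.

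*Proof:* We treat separately the indices $n$ with $D<c_0\log n$ and those with $D\ge c_0\log n$. For the former, whp $d_{\min}=0$, and $\Phi$ maps every set to the empty set. For the latter, Proposition 5.1 excludes the closed sets left open by Proposition 4.1. So the thresholds are decisive in both cases. Lemma 3.1(a) gives $r(\mathcal G)\ge d_{\min}$, and (2) completes the proof. $\square$

The shape of the domain matters. On the flat torus with $\rho\le1/4$ and $D/\log n\to\infty$, cutting the domain in half shows that whp $r(\mathcal G)\le(1/2+o(1))d_{\min}$.

**Theorem 6.2.** In the setting of Theorem 6.1, whp the following hold simultaneously for all integers $F\ge0$.

(a) If $d_{\min}\ge2F+1$, then Algorithm 2.1 with $F_i=F$ reaches resilient consensus against every admissible mobile Byzantine adversary.

(b) If $d_{\min}\le2F$, then no deterministic message-passing protocol reaches resilient consensus against every fixed set of at most $F$ Byzantine agents. This holds even with unlimited memory and knowledge of the graph.

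*Proof:* Part (a) follows from Theorem 6.1 and Lemma 3.1(b).

Part (b) is the classical covering argument of [13]. Since $\rho_0$ is small, whp the graph is not complete. Take a vertex $v$ of minimum degree and split its neighbors into sets $X,Y$ of size at most $F$. Let $Z\ne\varnothing$ be the set of remaining vertices.

Take two copies of the graph, with all inputs $0$ in copy $0$ and all inputs $1$ in copy $1$. Cross the edges between $v$ and $X$, so that $v_0$ is joined to $X_1$ and $v_1$ to $X_0$. Run the protocol on this graph.

For $l=0,1$, the behavior of $\{v_l\}\cup Y_l\cup Z_l$ is that of an execution on $\mathcal G$ with $X$ faulty. By safety, these agents always hold the value $l$. But the behavior of $\{v_0\}\cup X_1\cup Z_1$ is that of an execution with $Y$ faulty. In it, $v$ always holds $0$ and the agents of $Z$ always hold $1$. $\square$

In particular, (a) applies when at most $F$ agents in total are infected or just cured in each round, however closely they are gathered. For these graphs, the term $n/2$ in (1) can thus be deleted.

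### 6.2 Protocol with Local Pruning Numbers

A common pruning number is limited by the agents of smallest degree. More faults can be tolerated in the interior if each agent prunes in proportion to its own degree.

**Proposition 6.1.** Fix $\varphi\in(0,1/2)$ and let $F_i=\lfloor\varphi(d_i+1)\rfloor$. There are $C_0,\rho_0>0$, depending on $m$ and $\varphi$, such that the following holds whp if $n\rho^m\ge C_0\log n$ and $\rho\le\rho_0$. Algorithm 2.1 reaches resilient consensus against every admissible adversary whose faults eventually cease. If $\varphi<1/4$, it does so against every admissible adversary.

*Proof:* Apply Proposition 4.1 with $a=\varphi$ and use Lemma 3.1(c). For the second claim, take $a=2\varphi$ and use Lemma 3.1(b). $\square$

### 6.3 Static and Dynamic Policies under SIR Spreading

We finally let the infection travel along the links. Time is continuous, and infectious agents recover permanently at rate one. Let $y_i(t)$ be the infectious fraction of $\mathcal N_i^+$. A susceptible agent $i$ is infected at rate $R_0b_i(t)y_i(t)$.

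Following [1], we consider the *static* reduction $b_i=b$ and the *dynamic* reduction $b_i=\max\{1-2y_i,0\}$. With sampling period $\Delta T$, the set $\mathcal A(k)$ consists of the agents infectious at some time in $[(k-1)\Delta T,k\Delta T]$. Initially, every agent is susceptible or infectious.

**Theorem 6.3.** Assume the static policy with $bR_0<4$, or the dynamic policy with $R_0<16$. There are constants $\varphi<1/2$ and $\delta,C_0,\rho_0>0$, depending only on $m$ and these parameters, with the following property. Suppose that

$$n\rho^m\ge C_0\log n,\qquad\rho\le\rho_0,\qquad\Delta T\le\delta,\qquad\max_iy_i(0)\le\delta.$$

Then whp Algorithm 2.1 with $F_i=\lfloor\varphi(d_i+1)\rfloor$ reaches resilient consensus on $\mathcal G(n,\rho)$, whatever values the faulty agents send.

*Proof:* The epidemic ends almost surely. By Proposition 6.1, it suffices to prove that it is admissible whp.

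Let $\zeta$ be the first time at which some $y_i$ exceeds $1/2$. Before $\zeta$, each infection rate is at most $bR_0/2$ under the static policy, and at most $R_0/8$ under the dynamic one. In either case, it is at most some $\lambda\in(1,2)$. Since $\lambda^{-1/(\lambda-1)}<1/2$, we can choose $\delta>0$ such that

$$\varphi:=\lambda^{-1/(\lambda-1)}+8\delta<\tfrac12.$$

We use the following inequality [15]. A martingale starting at zero, with jumps at most $J$, reaches absolute value $\delta$ while its predictable variation is at most $V$ with probability at most $2\exp(-\delta^2/(2J\delta+2V))$.

Apply it to the numbers of infections and of recoveries in $\mathcal N_i^+$, divided by $d_i+1$, minus their compensators. Until the deviation reaches $\delta$, the compensator is at most two. We may therefore take $J=1/(d_i+1)$ and $V=2J$. By (E3) and (3), whp $d_{\min}\ge cD$. For large $C_0$, whp all these deviations stay below $\delta$ for all agents and all times.

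Fix $i$ and $t\le\zeta$. Write $y=y_i$, and let $s(\cdot)$ be the susceptible fraction of $\mathcal N_i^+$, extended by $s=1$ to negative times. Let $\tilde s$ be $s(0)$ minus the compensator of the infections. Then $|s-\tilde s|\le\delta$ and $\tilde s'\ge-\lambda(\tilde s+\delta)$. Together with $s(0)\ge1-\delta$, this gives

$$s(t-\tau)\le\min\{1,ue^{\lambda\tau}\}\quad\text{for all }\tau\ge0,\qquad u=\min\{1,s(t)+3\delta\}.$$

The compensator of the recoveries is $Y(t)=\int_0^ty$, so $|Y'+Y-(1-s)|\le\delta$. Solving for $Y$ yields

$$
\begin{aligned}
y(t)&\le\int_0^\infty e^{-\tau}s(t-\tau)\,d\tau-s(t)+2\delta\\
&\le\frac\lambda{\lambda-1}\big(u^{1/\lambda}-u\big)+5\delta\ \le\ \lambda^{-1/(\lambda-1)}+5\delta.
\end{aligned}
$$

This is below $1/2$, so $\zeta=\infty$. The fraction of $\mathcal N_i^+$ that recovers during one sampling period is at most $\Delta T+2\delta\le3\delta$. Hence the faulty fraction of every neighborhood is at most $\varphi$ in every round. $\square$

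## 7 Numerical Example

When $D/\log n\to\infty$, all cells are typical whp for every fixed $\varepsilon$, and (3) gives $d_{\min}=(1+o(1))\omega_mD$. In the square, the largest tolerable common pruning number in Theorem 6.2 is then

$$F_{\max}=\Big(\frac\pi8+o(1)\Big)n\rho^2.$$

We evaluate the leading term for the two experiments with $n=1000$ reported in [1], using $d_{\min}\approx\pi n\rho^2/4$ also in (1).

| Radius $\rho$ | Limit on $F$ from (1) | $\pi n\rho^2/8$ | Limit observed in [1] |
|---|---|---|---|
| 0.5 | no feasible $F$ | 98 | about 100 |
| 0.9 | 68 | 318 | about 320 |

The observed limits agree with the degree condition. This comparison is only an illustration: our theorems are asymptotic, and we have not proved them for radii this large.

## 8 Conclusion

For random geometric graphs in a cube of dimension at least two, with radius below a constant, we have shown that robustness equals minimum degree with high probability. The condition $d_{\min}\ge2F+1$, which the agents can check by counting neighbors, is then exact for resilient consensus under mobile Byzantine faults. With local pruning numbers, logarithmic degrees also suffice under SIR spreading along the links, in the parameter ranges of Theorem 6.3.

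It remains open to find the largest valid $\rho_0$, to treat other domains, and to obtain sharp convergence rates. We also do not claim that the constants $1/4$, $4$, and $16$ in Proposition 6.1 and Theorem 6.3 are optimal.
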